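# Random Perturbations for Stochastic Approximation When the Minimizer Is Not Unique: A Convergence Dichotomy for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** Symmetric Bernoulli perturbations are standard in simultaneous perturbation stochastic approximation (SPSA) because of their asymptotic optimality at an isolated minimizer. This paper shows that when the minimizer is not isolated, the perturbation distribution can decide whether the iterates converge at all. We consider nondegenerate two-measurement schemes and smooth convex coercive losses of $p\ge3$ variables with bounded higher derivatives. The gains satisfy the Kiefer–Wolfowitz conditions and $\sum a_kc_k^2=\infty$, as the commonly recommended gains do. The iterates converge almost surely for every such loss with a unique flattest minimizer if and only if the perturbations satisfy an explicit fourth-moment identity. Gaussian and spherical random directions satisfy it, and SPSA never does. Moreover, on a suitable convex loss, SPSA asymptotically follows any prescribed smooth differential equation of dimension at most $p-(6p)^{1/3}$ that has a trapping ellipsoid. Among the convergent schemes with no preferred direction, spherical perturbations give the best tradeoff between bias and noise.

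**Index Terms—** Convex optimization, flat minima, nonconvergence, perturbation distribution, SPSA, stochastic approximation.

## I. INTRODUCTION

Suppose that a loss $L(\theta)$, $\theta\in\mathbb R^p$, is to be minimized from noisy measurements of its values. The SPSA algorithm [2] estimates the gradient from two measurements taken along a random direction whose distribution the user chooses. Sadegh and Spall [1] showed that, among the allowable distributions with independent and identically distributed (i.i.d.) components, the symmetric Bernoulli is asymptotically optimal. Related comparisons appear in [4]–[6]. That work concerns an isolated minimizer, where the distribution affects only the constants in the limit law.

Many problems have a continuum of minimizers, for example when a model has more parameters than the data determine. One must then ask whether the algorithm settles on a minimizer, and on which one. The closest earlier result is that of Zhang *et al.* [7]. They showed that the two-point method with Gaussian directions favors minimizers whose Hessian has small trace, and they gave rates for reaching approximately flat minima of smooth convex losses. Similar effects are known for gradient-based methods [8], [9].

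The aim of this paper is to determine exactly which perturbations behave in this way. We work with smooth convex coercive losses, $p\ge3$, and gains for which the accumulated bias $\sum a_kc_k^2$ is infinite. The usual exponents $0.602$ and $0.101$ of [3] fall in this range. Under the assumptions of Section II there are two cases.

- If the fourth moments of the perturbation satisfy a certain identity, the iterates approach the set of flattest minimizers almost surely (a.s.), for every loss in the class.
- Otherwise, the iterates can be made to follow any smooth scalar differential equation of order $p-1$ that has a trapping ellipsoid. They can fail to converge even when the flattest minimizer is unique.

Every fixed distribution allowed in [1] belongs to the second case. In particular, there is a smooth convex loss of three variables on which Bernoulli SPSA, with the usual gains and i.i.d. noise of positive variance, a.s. fails to converge from every starting point. The loss values still tend to the minimum. It is the parameter estimate that has no limit.

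The tracking arguments belong to the differential equation method [10], [11]. Realizing general dynamics within a restricted class of systems is an idea found in [13], [14], and other counterexamples in smooth convex optimization are collected in [15]. We know of no earlier necessary and sufficient condition on the perturbations of the kind given here, and of no earlier realization theorem for SPSA.

Section II formulates the problem. Section III proves the dichotomy. Section IV treats the optimal choice among convergent schemes, Section V gives an explicit example, and Section VI concludes.

## II. PROBLEM FORMULATION

Let $g=\nabla L$. From a fixed point $\hat\theta_1$, consider the recursion

$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k,\qquad \hat g_k=\psi_k\,\frac{L(\hat\theta_k+c_k\Delta_k)-L(\hat\theta_k-c_k\Delta_k)+\epsilon_k}{2c_k}. \tag{1}$$

Here $\epsilon_k$ is the difference of the two measurement errors. The pair $(\Delta_k,\psi_k)$ is independent of the past and is distributed as a fixed pair $(\Delta,\psi)$ of random vectors, called the *design*. Write $E_k$ for expectation given the past, and put

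$$h_k=a_kc_k^2,\qquad s_k=a_k/c_k,\qquad t_k=\sum_{j<k}h_j,\qquad B(u)=E\{\psi\,(u^\top\Delta)^3\}.$$

We assume throughout that:

A1) $a_k,c_k>0$, $c_k\to0$, $\sum a_k=\infty$, and $\sum s_k^2<\infty$.

A2) Given the past and $(\Delta_k,\psi_k)$, the noise $\epsilon_k$ has mean zero and variance at most $\sigma^2$.

A3) $E\{\psi\Delta^\top\}=I$, $E\{|\psi|^2(1+|\Delta|)^{10}\}<\infty$, and $\psi^\top\Delta>0$ whenever $\Delta\ne0$. Moreover, the Jacobian $B'(w)=3E\{\psi\Delta^\top(w^\top\Delta)^2\}$ is invertible for some $w$.

Subject to the moment bound, A3) covers two standard families.

- *Product designs.* The $\Delta_i$ are i.i.d. and symmetric, and $\psi_i=\ell(\Delta_i)$ for an odd function $\ell$ that is positive on $(0,\infty)$, with $E\psi_i\Delta_i=1$. SPSA is the case $\psi_i=1/\Delta_i$. At a coordinate vector, $B'$ is diagonal with positive entries.
- *Random direction designs.* The vector $\Delta$ has any law with $\Sigma=E\Delta\Delta^\top$ invertible, and $\psi=\Sigma^{-1}\Delta$. For almost every $w$, the event $\{w^\top\Delta=0,\ \Delta\ne0\}$ is null, and then $B'(w)$ is invertible.

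A loss is *regular* if it is $C^\infty$ and its derivatives of orders two through five are bounded. It is *admissible* if it is also convex and tends to infinity with $|\theta|$. Below, $C$ and $\delta$ denote positive constants that may change from line to line. For a regular loss, Taylor's theorem gives

$$E_k\hat g_k=g(\hat\theta_k)+c_k^2\,b(\hat\theta_k)+O(c_k^4),\qquad E_k|\hat g_k|^2\le C\big(|g(\hat\theta_k)|^2+c_k^4+\sigma^2/c_k^2\big). \tag{2}$$

The constants depend only on $L$ and the design, and the bias field

$$b(\theta)=\tfrac16E\{\psi\,L^{(3)}(\theta)[\Delta,\Delta,\Delta]\}$$

is bounded and Lipschitz.

Define the matrix $S$ and the *sharpness* $R$ by

$$S=\frac{E\{(\psi^\top\Delta)\,\Delta\Delta^\top\}}{p+2},\qquad R(\theta)=\operatorname{trace}\{S\,\nabla^2L(\theta)\}.$$

By A3), $S$ is positive definite. For product designs and spherical directions it is a multiple of $I$. For an admissible loss, let $M$ be the set of minimizers. The *flattest minimizers* are the points of $M$ at which $R$ is least. They form a set $M_0$.

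Call a design *conservative* if $B(u)$ is a multiple of $u$ for every $u$. In that case $u_iB_j=u_jB_i$, so $B(u)=q(u)u$ for a quadratic form $q$. Taking the divergence identifies $q$. Thus a design is conservative exactly when

$$E\{\psi\,(u^\top\Delta)^3\}=3\,(u^\top Su)\,u\quad\text{for all }u. \tag{3}$$

Since the tensors $u\otimes u\otimes u$ span the symmetric tensors, (3) implies $b=\frac12\nabla R$ for every regular loss.

*Remark 1:* For a product design with $\xi^2=E\Delta_i^2$,

$$B_i(u)=3\xi^2|u|^2u_i+\kappa u_i^3,\qquad \kappa=E\{\psi_i\Delta_i^3\}-3\xi^2. \tag{4}$$

For $p\ge2$, the design is conservative if and only if $\kappa=0$. With $\psi=\Delta/\xi^2$, this says that the kurtosis is three. For SPSA, $\kappa=-2\xi^2$ whatever the distribution.

Dependence among the components cannot repair SPSA. If $\psi_i=1/\Delta_i$ and (3) holds, the coefficient of $u_1u_2^2$ in $B_1$ gives $S_{22}=E\Delta_2^2$. The coefficient of $u_2^3$ in $B_2$ gives $3S_{22}=E\Delta_2^2$, a contradiction.

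## III. CONVERGENCE AND THE PERTURBATION DISTRIBUTION

The following is the main result. Its proof is given in Sections III-B and III-D.

**Theorem 1:** Assume A1)–A3) and $p\ge3$. If $\sum h_k<\infty$, then $\hat\theta_k$ converges a.s. to a minimizer for every admissible loss. If $\sum h_k=\infty$, the following are equivalent.

i) The design is conservative.

ii) For every admissible loss, $\operatorname{dist}(\hat\theta_k,M_0)\to0$ a.s.

iii) For every admissible loss with a unique flattest minimizer, $\hat\theta_k$ converges a.s.

If $\sum h_k=\infty$ and i) fails, there are losses as in iii) for which the probability of convergence is arbitrarily small.

### A. Motion Along the Minimizers

**Lemma 1:** Let $L$ be regular, and let $V:\mathbb R^p\to\mathbb R$ have a locally Lipschitz gradient.

a) Almost surely on the event that the iterates are bounded, $\hat\theta_{k+1}-\hat\theta_k\to0$ and

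$$V(\hat\theta_{k+1})=V(\hat\theta_k)-\nabla V(\hat\theta_k)^\top\big[a_kg(\hat\theta_k)+h_kb(\hat\theta_k)\big]+o(h_k)+r_k, \tag{5}$$

where $\sum r_k$ converges.

b) If $L$ is admissible, then $\operatorname{dist}(\hat\theta_k,M)\to0$ a.s.

c) Let $L$ be admissible and $\sum h_k=\infty$. Suppose that near $M$, for all small $c$,
$$\nabla V^\top(g+c^2b)\ge c^2D-Cc^4,$$
where $D$ is continuous and is positive on $M\cap\{V>v\}$. Then $\limsup V(\hat\theta_k)\le v$ a.s.

*Proof:* a) On the stated event, (2) and A1) give $\sum E_k|\hat\theta_{k+1}-\hat\theta_k|^2<\infty$. Hence the squared increments are a.s. summable, and the martingale $\sum a_k\nabla V(\hat\theta_k)^\top(\hat g_k-E_k\hat g_k)$ converges. A first-order expansion of $V$ gives (5).

b) Fix $\eta>0$. Let $\pi(\theta)$ be the projection onto the compact convex set $\{L\le\min L+\eta\}$, and let $g_0>0$ be the least value of $|g|$ on its boundary. Outside this set, $\theta-\pi$ is a positive multiple of $g(\pi)$. Monotonicity of $g$ then gives $(\theta-\pi)^\top g(\theta)\ge g_0|\theta-\pi|$. With $d_k=|\hat\theta_k-\pi(\hat\theta_k)|$, it follows from (2) that for large $k$,

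$$E_kd_{k+1}^2\le(1+Ca_k^2)\,d_k^2-a_kg_0d_k+Cs_k^2.$$

By the almost-supermartingale theorem [16], $d_k$ converges and $\sum a_kd_k<\infty$ a.s. Thus $d_k\to0$. Now let $\eta\to0$ along a sequence.

c) Fix $v'>v$. By a), b), and compactness, for all large $k$ with $V(\hat\theta_k)\ge v'$ we have

$$V(\hat\theta_{k+1})\le V(\hat\theta_k)-\delta h_k+r_k.$$

Since $\sum h_k=\infty$, the sequence falls below $v'$ infinitely often. Its increments tend to zero, as do the tails of $\sum r_k$. Its excursions above $v'$ therefore have height $o(1)$. □

Suppose $\sum h_k=\infty$. We say that a sequence $x_k$ *follows* a smooth vector field $F$ if, as $n\to\infty$ and uniformly in $k\ge n$,

$$x_k-x_n-\sum_{j=n}^{k-1}h_jF(x_j)=o(1)\,(1+t_k-t_n). \tag{6}$$

Such a sequence can converge only to a zero of $F$. If it eventually stays in a compact set that is forward invariant for the flow $\varphi_t$ of $F$, Gronwall's inequality gives, for every $\tau>0$,

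$$\max_{k:\ t_n\le t_k\le t_n+\tau}|x_k-\varphi_{t_k-t_n}(x_n)|\to0. \tag{7}$$

This is the asymptotic pseudotrajectory property of [11]. The next result does not require convexity.

**Proposition 1:** Let $L$ be regular and $\sum h_k=\infty$. Let $\mathcal M$ be a smooth embedded manifold of critical points on whose normal spaces $\nabla^2L$ is positive definite. Let $P_x$ be the projection onto its tangent space at $x$. Almost surely on the event that the iterates are bounded and all their limit points lie in $\mathcal M$, their nearest points $x_k\in\mathcal M$ follow the field $-P_xb(x)$.

*Proof:* By a countable exhaustion, it suffices to work near a fixed compact subset of $\mathcal M$. There $\theta=x(\theta)+z(\theta)$, where the nearest point $x(\theta)$ is smooth and has Jacobian $x'(\theta)=P_x+O(|z|)$. Also $g(\theta)=\nabla^2L(x)z+O(|z|^2)$ and $P_x\nabla^2L(x)=0$. Hence

$$z^\top g\ge\delta|z|^2,\qquad x'(\theta)g=O(|z|^2).$$

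Apply (5) to $V=|z|^2$, extended by a cutoff. Its gradient is $2z$, and $z_k\to0$. Summation gives

$$\sum_{j=n}^{k-1}a_j|z_j|^2=o(1)\,(1+t_k-t_n).$$

Applying (5) to each coordinate of $x(\theta)$ and summing now gives (6). □

### B. Conservative Designs

*Proof of Theorem 1, convergence statements:* Suppose first that $\sum h_k<\infty$. For $u\in M$ we have $(\theta-u)^\top g(\theta)\ge0$. Thus (5), with $V=|\theta-u|^2$, shows that $|\hat\theta_k-u|$ converges a.s. This holds simultaneously on a countable dense subset of $M$, and so on all of $M$. By Lemma 1 b), some $u\in M$ is a limit point of the iterates. Then $\hat\theta_k\to u$.

Now suppose that $\sum h_k=\infty$ and the design is conservative. We compare with the Gaussian smoothing of $L$, as in [7], and then argue as in hierarchical minimization [12]. For a standard normal vector $G$, the function $L_c(\theta)=EL(\theta+cS^{1/2}G)$ is convex, and

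$$L_c=L+\tfrac12c^2R+O(c^4),\qquad \nabla L_c=g+c^2b+O(c^4).$$

On $M$, the function $R$ is the limit of the convex functions $2(L_c-\min L)/c^2$. Hence $M_0$ is convex. Let $\pi(\theta)$ be the projection onto $M_0$, and put $V=|\theta-\pi|^2$. Near $M$,

$$\nabla V^\top(g+c^2b)\ge2\,[L_c(\theta)-L_c(\pi)]-Cc^4\ge c^2\Big[R(\theta)-\min_MR\Big]-Cc^4.$$

Lemma 1 c), with $v=0$, gives ii). Clearly ii) implies iii). □

### C. Nonconservative Designs

Call a smooth field $F$ on $\mathbb R^m$ *confined* if it points strictly inward on the boundary of some ellipsoid $K$.

We say that a design *realizes* $F$ if $\mathbb R^m$ can be identified linearly with a subspace $T\subset\mathbb R^p$ so that some admissible loss has the following properties.

- Its set of minimizers is $K$, and its flattest minimizer is unique.
- Almost surely, the orthogonal projections of the iterates onto $T$ eventually lie in $K$ and follow $F$. This holds for every starting point, every noise satisfying A2), and all gains satisfying A1) and $\sum h_k=\infty$.

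The components of the iterates orthogonal to $T$ then tend to zero, by Lemma 1 b).

**Theorem 2:** Let $p\ge3$, and let the design satisfy A3) and be nonconservative.

a) The design realizes every confined field $F(x)=Ax+f(x)d$ on $\mathbb R^{p-1}$, where $(A,d)$ is a controllable single-input pair and $f$ is a smooth real function.

b) If it is a product design, it realizes every confined field on $\mathbb R^m$ whenever $1\le m<p$ and $\binom{p-m+2}{3}\ge p$. The last inequality holds if $m\le p-(6p)^{1/3}$.

Up to a linear change of coordinates, the systems in a) are the confined scalar equations $u^{(p-1)}=f(u,\dot u,\dots,u^{(p-2)})$. Confinement places no restriction on behavior in a bounded region. Outside that region one may change $f$ to a stabilizing linear feedback in a), or $F$ to $-x$ in b).

The proof adds cubic terms in the directions normal to the minimizers. These terms can be added without destroying convexity, but a nonconservative design converts them into tangential bias.

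Fix an orthogonal splitting $\mathbb R^p=T\oplus N$ with $N\ne\{0\}$. Write $\theta=x+z$ accordingly, and let $P$ be the projection onto $T$. Define an operator on $T$ and a subspace of $T$ by

$$Q=\tfrac12P\,E\{\psi\Delta^\top|(I-P)\Delta|^2\}\,P,\qquad U=\operatorname{span}\{PB(w):w\in N\}.$$

**Lemma 2:** Let $F$ be a field on $T$ that is confined by an ellipsoid $K$. Let $W>0$ be a smooth function on $T$ such that $\nabla^2(1/W)$ is negative definite on $K$. If $F+Q\nabla W$ takes its values in $U$, then the design realizes $F$, with $R$ a positive multiple of $W$ on $K$.

*Proof:* Choose $w_j\in N$ such that the vectors $PB(w_j)$ form a basis of $U$. Write $F+Q\nabla W=-\sum_jf_j\,PB(w_j)$ with smooth $f_j$, and define

$$L_0(\theta)=\tfrac12W(x)|z|^2+\sum_jf_j(x)\,(w_j^\top z)^3. \tag{8}$$

At $z=0$,

$$L_0^{(3)}[\Delta,\Delta,\Delta]=3(\Delta^\top\nabla W)\,|(I-P)\Delta|^2+6\sum_jf_j\,(w_j^\top\Delta)^3.$$

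The bias field of $L_0$ therefore satisfies

$$Pb=Q\nabla W+\sum_jf_j\,PB(w_j)=-F\qquad\text{at }z=0. \tag{9}$$

*Local convexity.* Write $K=\{q\le1\}$, where $q\ge0$ is a quadratic polynomial with positive definite Hessian. Choose $\eta>0$ so that $\nabla^2(1/W)$ is negative definite on $\{q\le1+2\eta\}$. The second derivative of $\frac12W|z|^2$ along $v+w$, with $v\in T$ and $w\in N$, equals

$$W\Big|w+\frac{\partial_vW}{W}\,z\Big|^2-\tfrac12W^2\,\partial_v^2(1/W)\,|z|^2.$$

For $q\le1+2\eta$, this is at least $\delta(|w|^2+|v|^2|z|^2)$. The second derivative of the cubic terms in (8) has absolute value at most $C|z|(|w|^2+|v|^2|z|^2)$.

Put $V_1=q(x)+|z|^2/r^2$. For all small $r$, the following hold on $\{V_1\le1+2\eta\}$, with constants independent of $r$:

$$\nabla^2L_0\succeq0,\qquad L_0\ge\delta|z|^2,\qquad z^\top\nabla L_0\ge\delta|z|^2,\qquad |P\nabla L_0|\le C|z|^2. \tag{10}$$

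Fix $r$ so small that also $\nabla V_1^\top\nabla L_0\ge|z|^2$ on this set.

*Extension.* Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to one below $1+\eta$ and to zero above $1+2\eta$. Let $\chi$ be smooth and convex, zero on $(-\infty,1]$, with $\chi'>0$ on $(1,\infty)$, and affine for large arguments. Set

$$L=\omega(V_1)L_0+\lambda\chi(V_1).$$

Outside the shell $1+\eta\le V_1\le1+2\eta$, both terms have positive semidefinite Hessians. On this compact shell, the Hessian of the second term is at least $\lambda\chi'(1+\eta)\nabla^2V_1$. Hence $L$ is convex for large $\lambda$. It is a coercive quadratic outside a compact set, so it is admissible.

By (10), the set of minimizers is $K$. All derivatives of $L$ and $L_0$ agree on $K$. Thus (9) holds there, and $R=\operatorname{trace}\{S(I-P)\}\,W$. Since $1/W$ is strictly concave on $K$, the flattest minimizer is unique.

*Tracking.* Near $K$ we have $\nabla V_1^\top g\ge0$. On $K$, (9) gives $\nabla V_1^\top b=-\nabla q^\top F$, which is positive near the relative boundary of $K$. Lemma 1 c), with $D=\nabla V_1^\top b$, yields $\limsup V_1(\hat\theta_k)<1$. All limit points thus lie in the relative interior of $K$. Proposition 1 and (9) complete the proof. □

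*Proof of Theorem 2:* a) Put $m=p-1$. Choose a unit vector $w$ such that $B'(w)$ is invertible and $B(w)$ is not a multiple of $w$. This is possible because each condition excludes only a proper algebraic cone. With $N=\mathbb Rw$ we have

$$Q=\tfrac16PB'(w)P,\qquad U=\mathbb Rd_0,\qquad d_0=PB(w)=\tfrac13PB'(w)w\ne0.$$

We claim that $(QH,d_0)$ is controllable for some positive definite $H$. Work first over $\mathbb C$, with $H=H^\top$. By the eigenvector test [17], the pair is uncontrollable exactly when

$$\nu^\top d_0=0,\qquad HQ^\top\nu=\lambda\nu$$

for some $\nu\ne0$ and some scalar $\lambda$. Here $Q^\top\nu\ne0$, since otherwise $\nu^\top B'(w)$ would vanish on both $T$ and $w$.

For given $\nu$ and $\lambda$, the matrix $H$ therefore lies in an affine subspace of codimension $m$. The line through $\nu$ has $m-2$ complex parameters, and $\lambda$ adds one. The uncontrollable $H$ thus form a set of measure zero. Consequently the polynomial

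$$\det[\,d_0,\ QHd_0,\ \dots,\ (QH)^{m-1}d_0\,]$$

is not identically zero in $H$. It cannot vanish on all real positive definite matrices, which proves the claim.

Both $(A,d)$ and $(-QH,d_0)$ can be put in controller canonical form [17], where their matrices differ only in the row driven by the input. A linear identification of $\mathbb R^m$ with $T$ therefore turns $F$ into $-QHx+\tilde f(x)d_0$ for a smooth $\tilde f$. Take $W=W_0+\frac12x^\top Hx$. For large $W_0$ and $v\ne0$,

$$\partial_v^2(1/W)=\frac{2(v^\top Hx)^2-W\,v^\top Hv}{W^3}<0\qquad\text{on }K.$$

Lemma 2 applies.

b) Put $n=p-m$. The cubes of linear forms span the space of cubic forms on $\mathbb R^n$, which has dimension $\binom{n+2}{3}\ge p$. We can therefore extend the $n$ coordinate forms to linear forms $\ell_1,\dots,\ell_p$ whose cubes are linearly independent. Let

$$N=\{(\ell_1(v),\dots,\ell_p(v)):v\in\mathbb R^n\}.$$

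Then $\dim N=n$, and the vectors $(w_1^3,\dots,w_p^3)$, $w\in N$, span $\mathbb R^p$. By (4), with $\kappa\ne0$, we get $U=T$. Lemma 2 now applies to every confined $F$, for example with $W=W_0+\frac12|x|^2$ and $W_0$ large. □

*Remark 2:* In b), the sharpness and the dynamics can be prescribed separately. Let $K$ be the unit ball and $0<\eta<1$. Take $W=1/(1+\eta-|x|^2)$ near $K$, and $F(x)=\bar x-x$ with $|\bar x|^2=1-\eta$. By (7), the iterates converge a.s. to $\bar x$, whose sharpness is $(1+\eta)/(2\eta)$ times the least value. Since $m=1$ is allowed for every $p\ge3$, SPSA can miss the least sharpness by an arbitrarily large factor.

### D. Failure of Convergence

Let $m=p-1$. In coordinates $X_1,\dots,X_m$, consider the system

$$\dot X_1=X_2,\qquad \dot X_2=-X_1+\phi(X_1,X_2)X_2,\qquad \dot X_i=X_1-iX_i\quad(3\le i\le m), \tag{11}$$

where $\phi$ is smooth, equals $2$ near the origin, and equals $-2$ outside a bounded set.

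Regard the right side of the second equation as the input. The remaining linear system is controllable. Indeed, a left eigenvector $\nu$ with $\nu_2=0$ would satisfy $\nu_1=0$ and $\sum_{i\ge3}\nu_i=0$, with at most one term of this sum nonzero.

The field in (11) differs by a bounded term from a linear field with negative eigenvalues. It is therefore confined by a large ellipsoid $K$ centered at the origin. Its only zero is the origin.

Let $L$ be the loss that Theorem 2 a) provides for (11). If $\sum h_k=\infty$, the iterates can converge only to the origin. Where $\phi=2$, the variable $u=X_2-X_1$ and the form $q_0=X_1^2+u^2$ satisfy

$$\dot u=u,\qquad \dot q_0=2(X_1^2+X_1u+u^2)\ge q_0. \tag{12}$$

*Completion of the proof of Theorem 1:* It remains to prove the last assertion, which also shows that iii) implies i).

Choose $\bar x$ in the relative interior of $K$ with $q_0(\bar x)>0$. Choose $0<\eta<q_0(\bar x)$ so that $\phi=2$ on $\{q_0\le\eta\}$. Let $V_1$ be as in Lemma 2, and put

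$$V_2=2-q_0(x)/\eta+C_2|z|^2,\qquad \Omega=\{V_1\le1,\ V_2\le1\}.$$

For large $C_2$, (10) gives $\nabla V_i^\top g\ge|z|^2$ on the compact set $\Omega$, for $i=1,2$. By confinement, (9), and (12), we have $\nabla V_i^\top b>0$ at the points of $\Omega$ where $V_i=1$ and $z=0$.

Choose $\eta'>0$ so that $V_i(\bar x)\le1-\eta'$ and so that $\nabla V_i^\top b\ge\delta$ on $\Omega\cap\{V_i\ge1-\eta',\ |z|\le\eta'\}$. Let $\bar g_c=g+c^2b+O(c^4)$ be the mean in (2). Treating $|z|\le\eta'$ and $|z|>\eta'$ separately, we find that for all small $c$,

$$\nabla V_i^\top\bar g_c\ge0\qquad\text{on }\Omega\cap\{V_i\ge1-\eta'\}.$$

Let $\zeta$ be smooth and nonincreasing, equal to one below $1-\eta'$ and to zero above $1$. Then $\Psi=\zeta(V_1)\zeta(V_2)$ is supported in $\Omega$ and satisfies

$$\Psi(\bar x)=1,\qquad \Psi(0)=0,\qquad \nabla\Psi^\top\bar g_c\le0.$$

Now run (1) on the loss $\Lambda L(\bar x+(\theta-\hat\theta_1)/\Lambda)$, with $\Lambda$ large. This loss is admissible and has a unique flattest minimizer. The points $\theta'_k=\bar x+(\hat\theta_k-\hat\theta_1)/\Lambda$ obey (1) for $L$, with gains $a_k/\Lambda$ and $c_k/\Lambda$ and noise $\epsilon_k/\Lambda$. By (2) and Taylor's theorem,

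$$E_k\Psi(\theta'_{k+1})\ge\Psi(\theta'_k)-Cs_k^2/\Lambda^2$$

when $\theta'_k\in\Omega$. Outside $\Omega$ this inequality is trivial. Hence $E\Psi(\theta'_k)\ge1-C/\Lambda^2$ for all $k$.

On the event of convergence, $\theta'_k\to0$ and so $\Psi(\theta'_k)\to0$. By Fatou's lemma, that event has probability at most $C/\Lambda^2$. □

For the gains used in [1], noise strengthens the conclusion.

**Theorem 3:** Let $p\ge3$, and let the design satisfy A3) and be nonconservative. There is an admissible loss with a unique flattest minimizer for which the following holds. Let $a_k=a/k^\alpha$ and $c_k=c/k^\gamma$, where $a,c>0$ and

$$\alpha-\gamma>\tfrac12,\qquad \alpha\le6\gamma,\qquad \alpha+2\gamma\le1.$$

Let the $\epsilon_k$ be i.i.d., independent of the perturbations, with mean zero and finite positive variance. Then, from every starting point, $\hat\theta_k$ a.s. fails to converge.

The first two inequalities are among the assumptions of [1], and the third says that $\sum h_k=\infty$. All three hold for $\alpha=0.602$ and $\gamma=0.101$.

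*Proof:* Take the loss $L$ that realizes (11). We exclude convergence to the origin by an argument of the type used in [18]. Fix a ball about the origin in which $L=L_0$, (10) holds, and $\phi=2$. Fix a large $n_0$. Let $I_k$ be the indicator that $\hat\theta_{n_0},\dots,\hat\theta_k$ all lie in the ball, and let $\mathcal E$ be the event that $I_k=1$ for all $k\ge n_0$. It suffices to show that $\Pr(\mathcal E)=0$.

Put $Y_k=E\{I_k|z_k|^2\}$. Since $\alpha\le6\gamma$, we have $a_kc_k^4\le Cs_k^2$. Thus (2) and (10) give

$$Y_{k+1}\le(1-\delta a_k)Y_k+Cs_k^2.$$

Consecutive values of $s_k^2/a_k$ have ratio $1-O(1/k)=1-o(a_k)$. By induction, $a_kY_k\le Cs_k^2$.

Write $u=l^\top\theta$ with $0\ne l\in T$. By (2), (9), (10), and (12), when $I_k=1$,

$$u_{k+1}=(1+h_k)u_k+s_k\varepsilon_k+m_k+r'_k,\qquad \varepsilon_k=-\tfrac12\,l^\top\psi_k\,\epsilon_k.$$

Here $m_k$ is a martingale difference with $I_kE_km_k^2\le Ca_k^2$. The remainder satisfies $|r'_k|\le Ca_k(|z_k|^2+c_k^4)$, so $E\{I_k|r'_k|\}\le Cs_k^2$. The $\varepsilon_k$ are i.i.d. and centered. Their variance is finite, and it is positive because $E\psi\Delta^\top=I$.

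For $k\ge n\ge n_0$, put

$$\pi_k=\prod_{j=n}^k(1+h_j)^{-1},\qquad \tau_n^2=\sum_{k\ge n}\pi_k^2s_k^2.$$

On $\mathcal E$ we have $\pi_ku_{k+1}\to0$, and hence

$$u_n+\sum_{k\ge n}\pi_ks_k\varepsilon_k=-\sum_{k\ge n}\pi_kI_km_k-\sum_{k\ge n}\pi_kI_kr'_k. \tag{13}$$

The first sum on the right has second moment at most $Cc_n^2\tau_n^2$. By the Schwarz inequality, the second has absolute mean at most

$$C\sum_{k\ge n}\pi_ks_k^2\le C\tau_n\Big(\sum_{k\ge n}s_k^2\Big)^{1/2}.$$

Both sums are therefore $o(\tau_n)$ in probability.

The weights $\pi_ks_k$ decrease in $k$, and their consecutive ratios tend to one as $n\to\infty$. Thus $\max_k\pi_ks_k/\tau_n\to0$. By Lindeberg's theorem, $\tau_n^{-1}\sum_{k\ge n}\pi_ks_k\varepsilon_k$ converges in distribution to a nondegenerate normal law. It is also independent of $u_n$. For every $\eta>0$, (13) now gives $\Pr(\mathcal E)\le C\eta+o(1)$. Hence $\Pr(\mathcal E)=0$. □

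## IV. OPTIMAL CHOICE AMONG CONSERVATIVE DESIGNS

Theorem 1 suggests posing the question of [1] within the conservative designs. We consider those with no preferred direction, in the sense that $S=\mu I$ and $E\psi\psi^\top=\rho^2I$. Their bias field is $\frac\mu2\nabla\operatorname{trace}\{\nabla^2L\}$, while $\rho^2$ measures the amplification of noise. As in [1], the Schwarz inequality determines the tradeoff.

**Proposition 2:** Every such design satisfies $\mu\rho^2\ge p/(p+2)$. Equality holds if and only if $|\Delta|$ is constant, $\psi=p\Delta/|\Delta|^2$, and $\Delta$ has the second and fourth moments of the uniform distribution on its sphere.

*Proof:* Put $\omega=\psi^\top\Delta\ge0$. Then $E\omega=p$, $E\{\omega|\Delta|^2\}=p(p+2)\mu$, and $E|\psi|^2=p\rho^2$. Therefore

$$p^2(p+2)\,\mu\rho^2\ge\big(E\{\omega^{1/2}|\Delta||\psi|\}\big)^2\ge\big(E\omega^{3/2}\big)^2\ge p^3.$$

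Equality throughout requires that $\omega=p$, that $\psi$ be parallel to $\Delta$, and that $|\psi|/|\Delta|$ be constant. Thus $|\Delta|$ is constant and $\psi=p\Delta/|\Delta|^2$. The moments then follow from A3) and (3). The converse follows by substitution. □

*Remark 3:* When the usual asymptotic normality result holds at an isolated minimizer $\theta^*$ [2], [4], the limit law is $N(\Gamma b(\theta^*),\rho^2D)$, where the matrices $\Gamma$ and $D$ do not depend on the design. At a given $\rho$, the designs in Proposition 2 share the same covariance, and their means lie on one ray. Spherical perturbations give the shortest mean, so they minimize the mean square error in this class. By Anderson's theorem [19], they also maximize the probability of every convex region symmetric about zero.

*Remark 4:* On average over coordinate systems, nothing is lost by this choice. A Bernoulli $\pm1$ vector in uniformly rotated coordinates is uniform on the sphere of radius $\sqrt p$, and both designs have $\rho=1$. The spherical bias is thus the average of the Bernoulli biases over rotations. By Jensen's inequality, the asymptotic mean square error of the spherical design is at most the corresponding Bernoulli average.

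## V. AN EXPLICIT EXAMPLE

Take $p=6$ and Bernoulli $\pm1$ perturbations. For $j=1,2,3$, put

$$X_j=\frac{2\theta_{2j-1}-\theta_{2j}}{\sqrt5},\qquad Z_j=\frac{\theta_{2j-1}+2\theta_{2j}}{\sqrt5},$$

and let $T=\{Z=0\}$. Direct computation gives $Q=\frac{59}{50}I$. At the unit vector along $Z_j$, the value of $PB$ is $\frac{12}{25}$ times the unit vector along $X_j$. Hence $U=T$.

Let $F$ be the Lorenz field with its classical parameters, translated by $38$ in the third coordinate:

$$F_1=10(X_2-X_1),\qquad F_2=-10X_1-X_2-X_1X_3,\qquad F_3=X_1X_2-\tfrac83(X_3+38).$$

Since $X^\top F\le-|X|^2+102|X|$, the ball $K$ of radius $110$ confines $F$. The function $W=20000+\frac12|X|^2$ meets the condition of Lemma 2, and (8) becomes

$$L_0=\tfrac12\Big(20000+\tfrac12|X|^2\Big)|Z|^2-\frac1{24}\sum_{j=1}^3\big(50F_j(X)+59X_j\big)Z_j^3.$$

Lemma 2 gives a smooth convex loss that agrees with this polynomial near the relative interior of $K$. On that loss, under A1), A2), and $\sum h_k=\infty$, the SPSA iterates a.s. approach the minimizers and follow the Lorenz equations in the sense of (7). Under the same conditions, spherical perturbations give a.s. convergence to the origin, which is the flattest minimizer.

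## VI. CONCLUDING REMARKS

For admissible losses of $p\ge3$ variables and gains with $\sum a_kc_k^2=\infty$, the identity (3) separates the designs that always select the flattest minimizers from those that can oscillate forever. SPSA is of the second kind for every distribution satisfying A3). This does not conflict with [1], whose limit law concerns an isolated minimizer.

Theorem 1 offers two remedies. One may make $\sum a_kc_k^2$ finite, which gives convergence to some minimizer. Or one may use a conservative design, which also identifies the limit when the flattest minimizer is unique. A simple discrete choice is $\psi=\Delta$, with independent components equal to $0$ with probability $2/3$ and to $\pm\sqrt3$ with probability $1/6$ each.

The results are asymptotic, and the motion along the minimizers is slow: $t_k$ has order $k^{0.196}$ for the usual gains. The nonconvergent losses are constructed, and we make no claim about how often such behavior occurs in applications. Pointwise convergence of conservative designs when the flattest minimizer is not unique is not settled here.

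## REFERENCES

[1] P. Sadegh and J. C. Spall, "Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1480–1484, 1998.

[2] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[3] J. C. Spall, "Implementation of the simultaneous perturbation algorithm for stochastic optimization," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 34, pp. 817–823, 1998.

[4] D. C. Chin, "Comparative study of stochastic algorithms for system optimization based on gradient approximations," *IEEE Trans. Syst., Man, Cybern. B*, vol. 27, pp. 244–249, 1997.

[5] X. Cao, "Non-Bernoulli perturbation distributions for small samples in simultaneous perturbation stochastic approximation," arXiv:1405.0769, 2014.

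[6] Y. Chen, "Theoretical study and comparison of SPSA and RDSA algorithms," arXiv:2107.12771, 2021.

[7] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, M. Muehlebach, and N. He, "Zeroth-order optimization finds flat minima," arXiv:2506.05454, 2025.

[8] K. Ahn, A. Jadbabaie, and S. Sra, "How to escape sharp minima with random perturbations," arXiv:2305.15659, 2023.

[9] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *Proc. Int. Conf. Learning Representations*, 2022.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer-Verlag, 1978.

[11] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8, pp. 141–176, 1996.

[12] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization," *SIAM J. Optim.*, vol. 15, pp. 555–572, 2005.

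[13] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[14] T. Tao, "On the universality of potential well dynamics," *Dyn. Partial Differ. Equ.*, vol. 14, pp. 219–238, 2017.

[15] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

[17] T. Kailath, *Linear Systems*. Englewood Cliffs, NJ: Prentice-Hall, 1980.

[18] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395–427, 1996.

[19] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.
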